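# SHARP LINE SEARCH TOLERANCES FOR DESCENT MODIFIED CONJUGATE GRADIENT METHODS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Yahaya, Arzuka and Isyaku modified three vector conjugate gradient methods in order to make descent independent of the line search. We determine how far convergence can be made independent of it, for problems that are bounded below and have a Lipschitz Jacobian. Suppose that the steps satisfy the standard Wolfe conditions and that, for large $k$, the slope at the end of step $k$ is at most $\tau_k$ times the absolute slope at its start, where $\tau_k>0$ is nondecreasing. The modified conjugate descent method converges for all such problems and steps if and only if $\sum 1/(k\tau_k)=\infty$. The same criterion holds for the unmodified Dai–Yuan method, and for the modified Fletcher–Reeves method once its coefficient is truncated at zero. Thus $\tau_k=\log k$ is safe and $\tau_k=\log^2k$ is not, although no bound is needed for one objective. Necessity holds already for two convex coercive objectives of four variables. For the modified Dai–Yuan method with curvature parameter at most $1/2$, we find the exact condition on undershooting. For all values of the strong Wolfe parameters, that method can fail on one convex objective of two variables.

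**MSC:** 90C29; 90C52; 90C30; 90C25

**Keywords:** Conjugate gradient method; vector optimization; Wolfe conditions; convex counterexample

## 1. Introduction

Conjugate gradient (CG) methods for vector optimization problems (VOPs) are usually analysed under the strong Wolfe conditions. Several scalar CG methods need much less from the line search, and it is natural to ask how much of this freedom survives with more than one objective.

We study the problem
$$\text{Minimize}_Q\ F(z),\quad z\in\mathbb R^n, \tag{1.1}$$
for a $C^1$ map $F:\mathbb R^n\to\mathbb R^m$. The ordering cone $Q$ is closed, convex and pointed and has interior points, and $a\preccurlyeq_Q b$ means $b-a\in Q$. Fix a compact set $C$ of unit vectors that generates the dual cone $Q^*$, and put
$$\psi(z,d):=\max_{\xi\in C}\langle JF(z)d,\xi\rangle,\qquad u(z):=\operatorname*{argmin}_d\Big\{\psi(z,d)+\tfrac12\|d\|^2\Big\}.$$
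In all examples, $Q=\mathbb R^m_+$ and $C$ is the canonical basis.

Write $u_k=u(z_k)$. The descent modified methods of Yahaya, Arzuka and Isyaku [12] generate $z_{k+1}=z_k+\alpha_kd_k$, where $d_1=u_1$ and
$$d_k=\ell_ku_k+\beta_kd_{k-1},\qquad \ell_k=1-\beta_k\frac{\psi(z_k,d_{k-1})}{\psi(z_k,u_k)},\qquad k\ge2. \tag{1.2}$$
They are called DFR, DCD and DDY when $\beta_k$ is, respectively, the Fletcher–Reeves (FR), conjugate descent (CD) or Dai–Yuan (DY) parameter:
$$\beta_k^{FR}=\frac{\psi(z_k,u_k)}{\psi(z_{k-1},u_{k-1})},\quad \beta_k^{CD}=\frac{\psi(z_k,u_k)}{\psi(z_{k-1},d_{k-1})},\quad \beta_k^{DY}=\frac{-\psi(z_k,u_k)}{\psi(z_k,d_{k-1})-\psi(z_{k-1},d_{k-1})}.$$
The unmodified methods have $\ell_k=1$. We write DFR$^+$ for DFR with $\ell_k$ replaced by $\max\{\ell_k,0\}$. A run *converges* if it stops with $u_k=0$ or satisfies $\liminf\|u_k\|=0$.

**Definition 1.1.** Let $0<\rho<\sigma<1$, and let $e\in Q$ satisfy $0<\langle\xi,e\rangle\le1$ for all $\xi\in C$. For a direction with $\psi(z_k,d_k)<0$, the *overshoot* of step $k$ is
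$$p_k:=\frac{\psi(z_{k+1},d_k)}{|\psi(z_k,d_k)|}.$$
The step satisfies the *standard Wolfe conditions* if
$$F(z_{k+1})\preccurlyeq_Q F(z_k)+\rho\alpha_k\psi(z_k,d_k)e,\qquad p_k\ge-\sigma. \tag{1.3}$$
It satisfies the *strong Wolfe conditions* if, in addition, $p_k\le\sigma$.

For $m=1$, Dai and Yuan [5] proved that DY converges under (1.3), however large the overshoot. Zhang, Zhou and Li [13] introduced scalar DFR, whose descent property does not depend on the step sizes.

In 2018, Lucambio Pérez and Prudente [9] brought CG methods to VOPs. Their convergence theorems for FR, CD and DY require the parameters to be scaled down. Later work includes the spectral methods of He, Chen and Li [7] and the guaranteed descent methods of Berkemeier, Sonntag and Peitz [2]. In [12], convergence of all three methods (1.2) is asserted under the strong Wolfe conditions. The proofs there iterate a recurrence with factor $3/2$ as though the factor were $1$, so we do not use them.

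The closest work is the recent paper of Lucambio Pérez and Prudente [10]. It proves that vector DY converges under the strong Wolfe conditions, and its Theorem 4.3 covers any constant bound on $p_k$. It also shows that (1.3) alone is insufficient, using a smooth biobjective example with a compact level set.

Motivated by [12], we locate the boundary between these two results. Under Assumptions 1 and 2 below, and for steps satisfying (1.3), we prove the following.

- For positive nondecreasing $\tau_k$, the requirement that $p_k\le\tau_k$ for all large $k$ guarantees convergence of DFR$^+$, DCD and DY **if and only if**
$$\sum_{k\ge1}\frac1{k\tau_k}=\infty. \tag{1.4}$$
When (1.4) fails, there is a counterexample with two **convex** coercive objectives on $\mathbb R^4$. We know of no earlier convex counterexample for these methods, even with unrestricted overshoot.
- For $0\le\sigma_k\le\sigma\le1/2$, the requirement that $p_k\ge-\sigma_k$ for all $k$ guarantees convergence of DDY **if and only if**
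$$\sum_{k\ge1}\prod_{j<k}(1-\sigma_j)^2=\infty. \tag{1.5}$$
The counterexample also covers $\sigma_k\equiv\sigma$ for all $0<\rho<\sigma<1$, so Theorem 3.6 of [12] is false.

Section 2 collects the tools. Section 3 proves that (1.4) and (1.5) are sufficient, and Section 4 proves that they are necessary. Section 5 concludes.

## 2. Preliminaries

We first recall the properties of the steepest descent direction.

**Lemma 2.1.** [6], [10, Lemmas 2.1 and 2.2] *The function $\psi(z,\cdot)$ is sublinear, $\psi(z,u(z))=-\|u(z)\|^2$, and $u(z)=-JF(z)^T\xi$ for some $\xi\in\operatorname{conv}C$. If $C$ is the canonical basis, then $-u(z)$ is the point of least norm in the convex hull of the gradients.*

As in Powell's examples [11], we shall prescribe iterates, values and gradients first and obtain the objectives afterwards. Convex interpolation was used to build counterexamples by Bolte and Pauwels [3].

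**Definition 2.2.** A family of triples $(x_j,\varphi_j,g_j)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ is *admissible* if there is $L>0$ such that
$$\Gamma(j,l):=\varphi_j-\varphi_l-\langle g_l,x_j-x_l\rangle\ge\frac1{2L}\|g_j-g_l\|^2\quad\text{for all }j,l. \tag{2.1}$$
We call $\Gamma(j,l)$ and $\Gamma(l,j)$ the *gaps* between the two triples.

**Lemma 2.3.** [1, Theorem 2.4] *For every admissible family, finite or infinite, there is a convex function $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient such that $f(x_j)=\varphi_j$ and $\nabla f(x_j)=g_j$ for all $j$.*

If the $x_j$ lie in a ball, adding the squared distance to that ball makes $f$ coercive. This preserves the data, convexity and Lipschitz continuity of the gradient.

A bounded admissible family stays admissible, with a larger $L$, if we add a triple whose gaps with all the other triples have a positive lower bound. The next lemma uses this to attach a starting point.

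**Lemma 2.4.** *Let $(x,\varphi,g)$ belong to a bounded admissible family. Let $w\ne0$ satisfy $\sup_j\langle g_j,-w\rangle<\mu<1$. Then, for all large $\lambda$, the family stays admissible after adding*
$$\big(x-\lambda w,\ \varphi+\mu\lambda,\ -w/\|w\|^2\big).$$

*Proof.* The gaps between the new triple and the $j$th one are $\lambda(\mu+\langle g_j,w\rangle)+O(1)$ and $\lambda(1-\mu)+O(1)$, uniformly in $j$. Both tend to infinity uniformly. ∎

## 3. Convergence analysis

We use the assumptions of [10]. They strengthen those of [12] only in asking for Lipschitz continuity on the convex hull of the level set. Our counterexamples satisfy both versions.

**Assumption 1.** $JF$ is $L$-Lipschitz on the convex hull of $\mathcal L=\{z\mid F(z)\preccurlyeq_QF(z_1)\}$.

**Assumption 2.** Every $Q$-nonincreasing sequence in $F(\mathcal L)$ has a lower bound with respect to $\preccurlyeq_Q$.

We consider only runs with $u_k\ne0$, and normalize them by
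$$w_k=\frac{d_k}{\|u_k\|^2},\qquad \lambda_k=\alpha_k\|u_k\|^2,\qquad a_k=-\psi(z_k,w_k).$$
Then $z_{k+1}=z_k+\lambda_kw_k$ and $a_1=1$, and (1.2) becomes
$$w_{k+1}=b_kw_k+\ell_{k+1}\frac{u_{k+1}}{\|u_{k+1}\|^2},\qquad \ell_{k+1}=1+a_kb_kp_k, \tag{3.1}$$
where
$$b_k=1\ \ \text{(DFR)},\qquad b_k=\frac1{a_k}\ \ \text{(DCD)},\qquad b_k=\frac1{a_k(1+p_k)}\ \ \text{(DDY)}.$$
The sufficient descent condition of [12] reads $a_k\ge1$.

**Lemma 3.1.** *Let the steps satisfy (1.3).*

*(a) We have $a_k\ge1$ for DFR$^+$ and DCD, and also for DDY if $\sigma\le1/2$.*

*(b) DCD and DY have the same possible sequences of iterates, with the same overshoots.*

*Proof.* (a) If $a_k>0$ and $\ell_{k+1}\ge0$, sublinearity gives $-a_{k+1}\le a_kb_kp_k-\ell_{k+1}=-1$. For DCD, $\ell_{k+1}=1+p_k>0$. For DDY, $\ell_{k+1}=(1+2p_k)/(1+p_k)$, which lies in $[0,2)$ when $\sigma\le1/2$. If DFR$^+$ truncates, then $w_{k+1}=w_k$ and $a_{k+1}=-a_kp_k>1$.

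(b) The DCD direction is
$$d_{k+1}=(1+p_k)\Big[u_{k+1}+\frac{\|u_{k+1}\|^2}{(1+p_k)|\psi(z_k,d_k)|}\,d_k\Big].$$
The bracket is the DY update, and it is unchanged when $d_k$ is multiplied by a positive number. For a given point $z_{k+1}$, so are $p_k$ and (1.3). Induction completes the proof. ∎

**Remark 3.2.** The truncation in DFR$^+$ is needed for descent, even under the strong Wolfe conditions. (See [10, Example 3.1] for the analogous defect of FR.) Take $n=m=2$, $K>1/\sigma$ and $\lambda_1=\lambda_2=1$. Put $g=(0,-2\sigma K^2)$ and $y=(1,-2K-1)$, and prescribe the following gradients, with $t>0$.

| | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|
| $\nabla f_1$ | $(-1,0)$ | $(0,-2K^2)$ | $g+ty$ |
| $\nabla f_2$ | $(-1,0)$ | $(-K,-K)$ | $g$ |

At all three points, $u=-\nabla f_2$. Hence DFR has $p_1=0$, $w_2=(1+\frac1{2K},\frac1{2K})$, $a_2=K$, $p_2=-\sigma$ and $\ell_3=1-\sigma K<0$. For large $t$,
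$$\langle\nabla f_1(z_3),w_3\rangle=-1+t(\sigma K-1)\langle y,g\rangle/\|g\|^2>0.$$
Smooth coercive functions with Lipschitz gradients can take these gradients together with any values at the three points, so (1.3) can be arranged.

The next estimates are essentially Lemmas 4.1 and 4.2 of [10]. We include the short proof.

**Lemma 3.3.** *Suppose that Assumptions 1 and 2 hold, $a_k>0$, and the steps satisfy (1.3). Put $D_k=\|F(z_k)-F(z_{k+1})\|$ and $J_k=\|JF(z_{k+1})w_k\|$. Then $\sum D_k<\infty$ and, for some constant $K$,*
$$a_k^2\le KD_k\|w_k\|^2,\qquad a_kJ_k\le KD_k\|w_k\|^2. \tag{3.2}$$

*Proof.* Since $Q$ is closed, convex and pointed, some $\xi_0$ satisfies $\|y\|\le\langle\xi_0,y\rangle$ on $Q$. Thus $D_k\le\langle\xi_0,F(z_k)-F(z_{k+1})\rangle$, which is summable by Assumption 2.

Let $\eta=\min_{\xi\in C}\langle\xi,e\rangle$. From (1.3) and Assumption 1,
$$\rho\eta\lambda_ka_k\le D_k,\qquad (1-\sigma)a_k\le(1+p_k)a_k\le L\lambda_k\|w_k\|^2. \tag{3.3}$$
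Multiplying these gives the first bound in (3.2). Taylor's formula gives $J_k\le D_k/\lambda_k+L\lambda_k\|w_k\|^2/2$. Multiplying by $a_k$ and using (3.3) gives the second. ∎

**Lemma 3.4.** *Suppose that Assumptions 1 and 2 hold. Consider a run covered by Lemma 3.1(a) with $\|u_k\|\ge\delta>0$ for all $k$. Then, for some constant $K_1$,*
$$\sum_k\|w_k\|^{-2}<\infty,\qquad \|w_{k+1}\|^2\le\Big(b_k^2+K_1\frac{\ell_{k+1}}{a_k}D_k\Big)\|w_k\|^2, \tag{3.4}$$
*where $\ell_{k+1}\ge0$ is the coefficient actually used.*

*Proof.* The first claim follows from (3.2) and $a_k\ge1$. For the second, we have $0<b_k\le2$, $\ell_{k+1}\le1+b_kJ_k$ and, by Lemma 2.1, $\langle u_{k+1},w_k\rangle\le J_k$. Squaring (3.1) gives
$$\|w_{k+1}\|^2-b_k^2\|w_k\|^2=\frac{\ell_{k+1}\big(\ell_{k+1}+2b_k\langle u_{k+1},w_k\rangle\big)}{\|u_{k+1}\|^2}\le\frac{\ell_{k+1}(a_k+6J_k)}{\delta^2}.$$
By (3.2), we may take $K_1=7K/\delta^2$. ∎

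**Theorem 3.5.** *Suppose that Assumptions 1 and 2 hold, and let $\tau_k>0$ be nondecreasing and satisfy (1.4). Then every run of DFR$^+$, DCD or DY that satisfies (1.3), and has $p_k\le\tau_k$ for all large $k$, converges.*

*Proof.* By Lemma 3.1(b), it suffices to treat DFR$^+$ and DCD. Assume that $\inf\|u_k\|>0$. For both methods, $b_k\le1$ and
$$\ell_{k+1}/a_k\le1+\max\{p_k,0\}=O(\tau_k).$$
Put $S_k=\sum_{j<k}\tau_jD_j$. By (3.4), there is $K_2>0$ with $\|w_k\|^2\le\exp(K_2(1+S_k))$. Since $S_k$ is nondecreasing,
$$k\exp(-K_2(1+S_k))\le\sum_{j\ge1}\|w_j\|^{-2}<\infty.$$
Hence $R_k:=S_k-c\log k+c'\ge0$ for suitable constants $c,c'>0$. Summation by parts gives
$$\sum_{k=1}^N\frac{R_{k+1}-R_k}{\tau_k}=\frac{R_{N+1}}{\tau_N}-\frac{R_1}{\tau_1}+\sum_{k=2}^NR_k\Big(\frac1{\tau_{k-1}}-\frac1{\tau_k}\Big)\ge-\frac{R_1}{\tau_1}.$$
Therefore
$$c\sum_k\frac{\log(1+1/k)}{\tau_k}\le\sum_kD_k+\frac{R_1}{\tau_1}<\infty,$$
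which contradicts (1.4). ∎

**Theorem 3.6.** *Suppose that Assumptions 1 and 2 hold, and let $0\le\sigma_k\le\sigma\le1/2$ satisfy (1.5). Then every run of DDY that satisfies (1.3), and has $p_k\ge-\sigma_k$ for all $k$, converges.*

*Proof.* Assume that $\inf\|u_k\|>0$. Here $b_k\le(1-\sigma_k)^{-1}$ and $\ell_{k+1}/a_k\le2$, so (3.4) gives
$$\|w_{k+1}\|^2\le(1-\sigma_k)^{-2}(1+2K_1D_k)\|w_k\|^2.$$
Since $\sum D_k<\infty$, there is $c>0$ with $\|w_k\|^{-2}\ge c\prod_{j<k}(1-\sigma_j)^2$. By (1.5), this contradicts the first part of (3.4). ∎

## 4. Counterexamples

In this section we show that (1.4) and (1.5) cannot be weakened, even for convex objectives. We take $e=(1,\dots,1)^T$.

**Theorem 4.1.** *Let $0<\rho<\sigma<1$, and let $\tau_k>0$ be nondecreasing with $\sum1/(k\tau_k)<\infty$. There are convex coercive functions $f_1,f_2:\mathbb R^4\to\mathbb R$ with Lipschitz gradients, and a sequence $\{z_k\}$, such that for $F=(f_1,f_2)$:*

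*(a) $\{z_k\}$ is a run of each of DFR, DFR$^+$, DCD and DY, and every step satisfies (1.3);*

*(b) $p_k\le\tau_k$ for all large $k$;*

*(c) $\|u(z_k)\|\to\sqrt5$.*

The iterates will follow a polygon that spirals towards a torus. Along each side, one objective is almost constant, while the other falls and climbs back almost to its previous value. The objectives exchange these roles at every vertex. An irrational winding keeps different turns far enough apart for convex interpolation. We construct this tail in three lemmas, and then reach it from a steepest descent step by running the method backwards.

### 4.1. The polygon

For $s>0$, put
$$\Theta_0(s)=\min\{s^{1/4},\tau_{\lceil s\rceil}/6\},\qquad \Theta(s)=\frac1s\int_0^s\Theta_0(t)\,dt.$$
Then $\frac12\Theta_0(s/2)\le\Theta(s)\le\Theta_0(s)$, and $0\le\Theta'(s)\le s^{-3/4}$ almost everywhere. The hypothesis on $\tau_k$ gives
$$\Theta(s)\to\infty,\qquad\int_1^\infty\frac{ds}{s\Theta(s)}<\infty. \tag{4.1}$$

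Starting from a large number $P_0$ and $t_0=0$, define for $j\ge0$
$$T_j=\Theta(P_j),\quad h_j=\frac{T_j}{P_j},\quad \Lambda_j=\frac{h_j}{P_j},\quad P_{j+1}=P_j\Big(1+\frac{h_j^2}2\Big),\quad t_{j+1}=t_j+h_j.$$
We shall increase $P_0$ finitely many times. **The constants in $O(\cdot)$ do not depend on the indices or on $P_0$.** Note that $T_j\ge T_0$, and that $T_0\ge1$ is as large as we wish.

The bounds on $\Theta$ give
$$T_jh_j\le P_j^{-1/2},\qquad h_j\le P_j^{-3/4},\qquad h_j^2\le\frac1{P_j}=\frac{h_j}{T_j}, \tag{4.2}$$
$$P_{j+1}-P_j=\tfrac12T_jh_j,\qquad 0\le T_{j+1}-T_j\le h_j,\qquad h_{j+1}-h_j=O(h_j^2). \tag{4.3}$$
In particular, $T_{j+1}h_{j+1}-T_jh_j=O(h_j)$. Since $P_{j+1}^2\ge P_j^2+1$, we have $P_j\to\infty$. Then $P_{j+1}-P_j\to0$, so $P_j=o(j)$. Moreover,
$$\Lambda_j=\frac{2(P_{j+1}-P_j)}{P_jT_j}\le8\int_{P_j}^{P_{j+1}}\frac{ds}{s\Theta(s)}.$$
By (4.1), we may therefore assume that $\sum\Lambda_j\le1$.

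Let $H=\operatorname{diag}(1,1,2,2)$, $q(z)=\frac12\langle Hz,z\rangle$ and
$$\gamma(t)=\big(\cos t,\ \sin t,\ \cos\sqrt2t,\ \sin\sqrt2t\big).$$
Each of $\gamma,H\gamma$ is orthogonal to each of $\gamma',H\gamma'$, and
$$\gamma''=-H\gamma,\quad q(\gamma)=\tfrac32,\quad\|\gamma'\|^2=3,\quad\|H\gamma\|^2=\langle H\gamma',\gamma'\rangle=5. \tag{4.4}$$
With $\theta=(1+\sigma)/2$, define
$$r_j=\Big(1+\frac{2\theta}3\sum_{i\ge j}\Lambda_i\Big)^{1/2},\qquad x_j=r_j\gamma(t_j),\qquad W_j=\frac{x_{j+1}-x_j}{\Lambda_j}.$$
Then $r_j\downarrow1$, $\|x_j\|\le2$, and
$$q(x_j)-q(x_{j+1})=\theta\Lambda_j,\qquad r_j-r_{j+1}=\kappa_j\Lambda_j,\quad \kappa_j:=\frac{2\theta}{3(r_j+r_{j+1})}\in\Big[\frac19,\frac13\Big]. \tag{4.5}$$

The first lemma supplies the two gradients at $x_j$.

**Lemma 4.2.** *For $j\ge1$, let $N_j=(W_{j-1}-W_j)/T_j$ and $\omega_j=T_j\|N_j\|^2$. If $P_0$ is large, then $N_j=Hx_j+O(h_j)$ and $\omega_j\ge1$. Furthermore, $N_j$ is the point of least norm of a segment $[A_j,B_j]$ whose endpoints satisfy*
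$$\begin{aligned}\langle A_j,W_{j-1}\rangle&=\omega_j-1,&\langle A_j,W_j\rangle&=-1,\\ \langle B_j,W_{j-1}\rangle&=-\sigma,&\langle B_j,W_j\rangle&=-\sigma-\omega_j,\end{aligned} \tag{4.6}$$
*and*
$$\begin{aligned}A_j&=Hx_j+r_jh_j\big(\tfrac45H-\tfrac12I\big)\gamma'(t_j)+O(1/P_j),\\ B_j&=Hx_j+r_jh_j\big(-\tfrac15H-\tfrac12I\big)\gamma'(t_j)+O(1/P_j).\end{aligned} \tag{4.7}$$
*In particular, $B_{j+1}-A_j=O(1/P_j)$.*

*Proof.* By (4.5),
$$W_j=r_jP_j\frac{\gamma(t_{j+1})-\gamma(t_j)}{h_j}-\kappa_j\gamma(t_{j+1}),$$
$$W_{j-1}=r_jP_{j-1}\frac{\gamma(t_j)-\gamma(t_{j-1})}{h_{j-1}}-\kappa_{j-1}\gamma(t_{j-1}).$$
Below, $\gamma$ and its derivatives are evaluated at $t_j$. Since $P_jh_j^3=O(h_j)$ and $\kappa_j-\kappa_{j-1}=O(h_j)$, Taylor's formula gives
$$\begin{aligned}W_j&=r_j\big(P_j\gamma'-\tfrac12T_jH\gamma+\tfrac16T_jh_j\gamma'''\big)-\kappa_j\gamma+O(h_j),\\ W_{j-1}&=r_j\big(P_{j-1}\gamma'+\tfrac12T_{j-1}H\gamma+\tfrac16T_{j-1}h_{j-1}\gamma'''\big)-\kappa_j\gamma+O(h_j).\end{aligned}$$
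Subtracting, using (4.3) and dividing by $T_j$, we obtain
$$N_j=r_j\big(H\gamma-\tfrac12h_j\gamma'\big)+O(1/P_j).$$
This proves the first assertions. The same expansions give
$$\frac{W_j}{P_j}=r_j\big(\gamma'-\tfrac12h_jH\gamma\big)+O(1/P_j),\qquad\frac{W_{j-1}}{P_j}=r_j\big(\gamma'+\tfrac12h_jH\gamma\big)+O(1/P_j).$$
By (4.4), it follows that
$$\frac{\langle N_j,W_j\rangle}{P_j}=-4r_j^2h_j+O(1/P_j),\qquad\frac{\langle N_j,W_{j-1}\rangle}{P_j}=r_j^2h_j+O(1/P_j).$$

Let $E_j$ be the orthogonal projection of $r_jH\gamma'$ onto $N_j^\perp$. Then $E_j=r_jH\gamma'+O(h_j)$ and
$$\langle E_j,W_{j-1}\rangle=\langle E_j,W_j\rangle=P_j\big(5r_j^2+O(h_j)\big).$$
Put $A_j=N_j+c_j^+E_j$ and $B_j=N_j-c_j^-E_j$, where
$$c_j^+=\frac{-1-\langle N_j,W_j\rangle}{\langle E_j,W_j\rangle}=\tfrac45h_j+O(1/P_j),\qquad c_j^-=\frac{\sigma+\langle N_j,W_{j-1}\rangle}{\langle E_j,W_j\rangle}=\tfrac15h_j+O(1/P_j).$$
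Both coefficients are positive, because $1/P_j\le h_j/T_0$ and $T_0$ is large. Since $E_j\perp N_j$, the point of least norm of $[A_j,B_j]$ is $N_j$. The expansions (4.7) follow from (4.2).

By construction, $\langle A_j,W_j\rangle=-1$ and $\langle B_j,W_{j-1}\rangle=-\sigma$. Both $A_j$ and $B_j$ have inner product $\omega_j$ with $W_{j-1}-W_j=T_jN_j$, which gives the rest of (4.6).

Finally, $Hx_{j+1}=Hx_j+r_jh_jH\gamma'+O(1/P_j)$ and $r_{j+1}h_{j+1}\gamma'(t_{j+1})=r_jh_j\gamma'+O(1/P_j)$. Substituting these in (4.7) yields $B_{j+1}-A_j=O(1/P_j)$. ∎

### 4.2. Convex interpolation

**Lemma 4.3.** *For every $M\ge1$ there is an integer $M'$ such that, for all large $P_0$,*
$$\|x_j-x_l\|\le Mh_l\quad\Longrightarrow\quad|j-l|\le M'.$$

*Proof.* In this proof the constants may depend on $M$. Let $\mathcal I$ be the set of $i$ with $\min\{j,l\}\le i<\max\{j,l\}$, and put $t=|t_j-t_l|=\sum_{\mathcal I}h_i$. We have
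$$\|x_j-x_l\|^2=2(r_j-r_l)^2+r_jr_l\|\gamma(t_j)-\gamma(t_l)\|^2.$$
So the hypothesis and (4.5) give
$$\sum_{\mathcal I}\Lambda_i=O(h_l),\qquad\|\gamma(t_j)-\gamma(t_l)\|=O(h_l). \tag{4.8}$$

We claim that $P_i\le2P_l$ on $\mathcal I$. Otherwise $j>l$, and the first $k\in\mathcal I$ with $P_k>2P_l$ satisfies
$$2\log2<\sum_{l\le i<k}h_i^2=\sum_{l\le i<k}T_i\Lambda_i\le(2P_l)^{1/4}\,O(h_l)=O(P_l^{-1/2}).$$
This is impossible for large $P_0$. It follows that $t=\sum_{\mathcal I}P_i\Lambda_i=O(T_l)$.

By the second part of (4.8), there are integers $n_1,n_2\ge0$ with $t=2\pi n_1+O(h_l)$ and $\sqrt2\,t=2\pi n_2+O(h_l)$. Hence
$$|2n_1^2-n_2^2|=|\sqrt2n_1-n_2|\,(\sqrt2n_1+n_2)=O(h_lT_l)=O(P_l^{-1/2}).$$
For large $P_0$ this integer is zero, which forces $n_1=n_2=0$. Thus $t\le M'h_l/2$ for an integer $M'$ that depends only on $M$.

By (4.3), for large $P_0$ we have $h_i\ge h_l/2$ whenever $|i-l|\le M'+1$. If $|j-l|>M'$, this gives $t\ge(M'+1)h_l/2$, a contradiction. ∎

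**Lemma 4.4.** *For $i\in\{1,2\}$, let $g_j^i=A_j$ if $j\equiv i\pmod2$, and $g_j^i=B_j$ otherwise. If $P_0$ is large, both families $\{(x_j,q(x_j),g_j^i)\}_{j\ge1}$ are admissible.*

*Proof.* Fix $i$ and omit it from the notation. By (4.7), there is a constant $M\ge1$, independent of $P_0$, with $\|g_l-Hx_l\|\le Mh_l/4$. Since $q$ is quadratic,
$$\Gamma(j,l)=q(x_j-x_l)-\langle g_l-Hx_l,\ x_j-x_l\rangle.$$
Call $\{k,k+1\}$ a *flat pair* if $g_k=A_k$, and hence $g_{k+1}=B_{k+1}$. We claim that, for $j\ne l$,
$$\|x_j-x_l\|\ge h_l,\qquad\text{and}\qquad\Gamma(j,l)\ge\tfrac14\|x_j-x_l\|^2\ \text{ unless $\{j,l\}$ is flat}. \tag{4.9}$$

If $\|x_j-x_l\|>Mh_l$, this follows from $q(y)\ge\frac12\|y\|^2$. Otherwise, Lemma 4.3 shows that $\nu=j-l$ is bounded. By (4.2), (4.3) and (4.5),
$$x_j-x_l=\nu r_lh_l\gamma'(t_l)+O(1/P_l).$$
Using (4.4) and (4.7), we obtain
$$\|x_j-x_l\|^2=r_l^2h_l^2\big(3\nu^2+O(1/T_l)\big),\qquad\Gamma(j,l)=r_l^2h_l^2\big(\tfrac52(\nu^2\mp\nu)+O(1/T_l)\big).$$
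Here the upper sign applies if $g_l=A_l$ and the lower sign if $g_l=B_l$. Unless the pair is flat, $\nu^2\mp\nu\ge\nu^2/2$. Since $T_l\ge T_0$ is large, (4.9) follows.

The first part of (4.9) also holds with $j$ and $l$ exchanged. Therefore
$$\|g_j-g_l\|\le2\|x_j-x_l\|+\tfrac M4(h_j+h_l)\le\big(2+\tfrac M2\big)\|x_j-x_l\|.$$
This proves (2.1), with a uniform constant, for the pairs that are not flat.

For a flat pair, (4.5) and (4.6) give exactly
$$\Gamma(k+1,k)=(1-\theta)\Lambda_k,\qquad\Gamma(k,k+1)=(\theta-\sigma)\Lambda_k.$$
Both gaps equal $(1-\sigma)T_k/(2P_k^2)$, whereas $\|A_k-B_{k+1}\|^2=O(P_k^{-2})$ by Lemma 4.2. So (2.1) holds for these pairs as well. ∎

### 4.3. The initial steps

*Proof of Theorem 4.1.* Fix $P_0$ so that Lemmas 4.2 and 4.4 hold. In both families, keep only the triples with $j\ge2$. We shall add finitely many triples, the same ones to both families.

**Step 1: an auxiliary function.** Put $q_*=q(x_2)$ and
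$$\phi(z)=\sup\big\{q(x_j)+\langle g,z-x_j\rangle\ \big|\ j\ge2,\ g\in\{A_j,B_j\}\big\}.$$
This function is convex and Lipschitz. By Lemma 4.4, $\phi(x_j)\le q(x_j)$ for all $j\ge1$. Using $B_2$ for the first inequality and $x_1$ for the second, we get
$$\phi(x_2-sW_1)\ge q_*+\sigma s,\qquad\phi(x_2-\Lambda_1W_1)\le q_*+\theta\Lambda_1.$$
Let $\bar s=(1-\theta)\Lambda_1/2$ and $\bar q=q_*+\sigma\bar s$. The difference quotient of $s\mapsto\phi(x_2-sW_1)$ over $[\bar s,\Lambda_1]$ is then at most $2\theta/(1+\theta)<1$.

Given $\epsilon>0$, choose a smooth, strictly convex, Lipschitz function $\tilde\phi\ge\phi$ with $\tilde\phi\le\phi+\epsilon^2$ on $\{\|z\|\le2\}$. Such a function is obtained by mollifying $\phi$ with an even kernel and adding a small multiple of $\sqrt{1+\|z\|^2}$. Put
$$\Phi=\tilde\phi+\epsilon(\tilde\phi-\bar q).$$
For small $\epsilon$, the following properties hold.

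1. $\sup_{j\ge2}\big(\Phi(x_j)-q(x_j)\big)\le\epsilon^2+\epsilon(\epsilon^2-\sigma\bar s)<0$.
2. $\Phi>\phi$ on the set $\{\Phi>\bar q\}=\{\tilde\phi>\bar q\}$.
3. $\Phi(x_2-sW_1)>q_*+\sigma s>\bar q$ for all $s>\bar s$.
4. The derivative of $s\mapsto\Phi(x_2-sW_1)$ is less than $1$ on $[0,\bar s]$.

For property 4, bound the derivative by the difference quotient over $[\bar s,\Lambda_1]$, which tends to that of $\phi$ as $\epsilon\to0$. Fix such an $\epsilon$.

**Step 2: the backward run.** Start from $y_0=x_2$ and $V_0=W_1$. As long as some $s_i>0$ satisfies $\langle\nabla\Phi(y_i-s_iV_i),V_i\rangle=-1$, define
$$y_{i+1}=y_i-s_iV_i,\qquad G_{i+1}=\nabla\Phi(y_{i+1}),\qquad V_{i+1}=V_i+(1-\sigma)\frac{G_{i+1}}{\|G_{i+1}\|^2}.$$
Then
$$\langle G_{i+1},V_{i+1}\rangle=-\sigma,\qquad\|V_{i+1}\|^2=\|V_i\|^2-\frac{1-\sigma^2}{\|G_{i+1}\|^2}. \tag{4.10}$$
Since $\nabla\Phi$ is bounded, the process stops at some pair $(y_{n_0},V_{n_0})$ with $n_0\ge0$. By (4.10), or by (4.6) if $n_0=0$, we have $V_{n_0}\ne0$.

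If $n_0\ge1$, property 4 gives $s_0>\bar s$. Property 3, convexity and (4.10) then give
$$\Phi(y_1)>q_*+\sigma s_0>\bar q,\qquad\Phi(y_{i+1})\ge\Phi(y_i)+\sigma s_i\quad(1\le i<n_0). \tag{4.11}$$
Add the triples $(y_i,\Phi(y_i),G_i)$, $1\le i\le n_0$, to both families. The points $y_i$ are distinct by (4.11), so their mutual gaps are positive by strict convexity. The two gaps between $y_i$ and $x_j$ are at least $\Phi(y_i)-\phi(y_i)$ and $q(x_j)-\Phi(x_j)$, respectively. By properties 1 and 2, these have a positive lower bound independent of $j$. Hence both families remain admissible.

**Step 3: the starting point.** The derivative of $s\mapsto\Phi(y_{n_0}-sV_{n_0})$ is less than $1$ at $s=0$, and it never equals $1$ for $s>0$. Hence
$$\zeta:=\lim_{s\to\infty}\frac{\Phi(z-sV_{n_0})}s\le1.$$
This limit does not depend on $z$, because $\Phi$ is Lipschitz.

Strict convexity gives $\langle G_i,-V_{n_0}\rangle<\zeta$ for each of the finitely many $i$. From $\Phi\ge(1+\epsilon)\phi-\epsilon\bar q$, we get $\langle g,-V_{n_0}\rangle\le1/(1+\epsilon)$ for all $g\in\{A_j,B_j\}$ with $j\ge2$. So Lemma 2.4 applies to both families at $y_{n_0}$, with $w=V_{n_0}$ and with common values of $\mu\in(\sigma,1)$ and $\lambda$. Call the new point $z_1$.

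Lemma 2.3 and the comment following it now give convex coercive functions $f_1,f_2$ with Lipschitz gradients that interpolate the two families.

**Step 4: verification.** Consider the points and normalized directions
$$z_1,\ y_{n_0},\dots,y_1,\ x_2,\ x_3,\dots\qquad\text{and}\qquad V_{n_0},\ V_{n_0-1},\dots,V_0,\ W_2,\ W_3,\dots$$
Each point is obtained from the previous one by a positive step $\lambda_k$ along the listed direction.

- At $z_1$, we have $u_1/\|u_1\|^2=V_{n_0}$, as required.
- At $y_i$, we have $u=-G_i$. The incoming overshoot is $-\sigma$, and the outgoing direction is $V_{i-1}=V_i+(1-\sigma)u/\|u\|^2$. Also $\psi(y_i,V_{i-1})=-1$.
- At $x_j$, we have $u=-N_j$. By (4.6), the incoming overshoot is $\omega_j-1$, and the outgoing direction is $W_j=W_{j-1}+\omega_ju/\|u\|^2$. Also $\psi(x_j,W_j)=-1$.

Thus (3.1) holds throughout with $a_k=b_k=1$ and $\ell_{k+1}=1+p_k>0$. The sequence is therefore a run of DFR, DFR$^+$ and DCD.

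By (4.5), (4.11) and the choice of $\mu$, both objectives decrease by at least $\sigma\lambda_k$ in step $k$. Since also $p_k\ge-\sigma$, every step satisfies (1.3). Lemma 3.1(b) covers DY, and (a) is proved.

We have $x_j=z_{n_0+j}$ for $j\ge2$, and $\|N_j\|^2\to5$. This is (c). Finally, since $P_j=o(j)$, all large $j$ satisfy
$$p_{n_0+j-1}=\omega_j-1\le6T_j\le\tau_{\lceil P_j\rceil}\le\tau_{n_0+j-1}.$$
This is (b). ∎

**Remark 4.5.** In [12], $C$ is also taken to be the set of all unit vectors of $Q^*$. Theorem 4.1 holds for that choice as well. The resulting $\psi(z,d)$ is at least $\max_i\langle\nabla f_i(z),d\rangle$, with equality when at most one of the two slopes is positive. Hence $u$ and all the values of $\psi$ used above are unchanged. The entries of any permitted $e$ are at most $1$, so (1.3) still holds.

**Remark 4.6.** The objectives in Theorem 4.1 cannot both be strongly convex. Suppose that every $f_i$ is $\mu$-strongly convex. The objective that attains $\psi(z_k,w_k)$ decreases in step $k$, which gives $\lambda_k\|w_k\|^2\le2a_k/\mu$. Then (3.3) gives $p_k\le2L/\mu$, and Theorem 3.5 applies.

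### 4.4. The modified Dai–Yuan method

DDY fails through undershooting. The mechanism is the classical growth of the directions when the parameter exceeds that of FR; compare Dai and Yuan [4] and the product condition of Hu and Storey [8].

**Theorem 4.7.** *Let $0<\rho<\sigma<1$, and let $\sigma_k\in[0,\sigma]$ violate (1.5). Assume that $\rho\le(1+\sigma_k)/2$ for all $k$, which is automatic if $\sigma\le1/2$ or $\sigma_k\equiv\sigma$. Then there are a convex coercive $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and a run of DDY with strong Wolfe steps such that $p_k=-\sigma_k$ for all $k$ and $\|\nabla f(z_k)\|=1$ for all $k\ge2$.*

*Proof.* Put $z_2=(0,1)$ and $w_1=(\epsilon,-\sigma_1)$, where $\epsilon>0$ is so small that $\|w_1\|<1$. From $z_2$ onwards, run (3.1) for the function $\|z\|$, with $a_1=1$ and $p_k=-\sigma_k$. Write $g_k=z_k/\|z_k\|$, and let $Y_k$ be the component of $w_k$ orthogonal to $g_{k+1}$. Then (3.1) reads
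$$w_{k+1}=-g_{k+1}+\frac{Y_k}{1-\sigma_k}.$$
Thus $a_k=1$ for all $k$. The numbers $X_k=\|w_k\|^2-1$ satisfy
$$X_2=\frac{\epsilon^2}{(1-\sigma_1)^2},\qquad X_{k+1}=\frac{X_k+1-\sigma_k^2}{(1-\sigma_k)^2}\quad(k\ge2).$$
Since $X_k>0$, each search line misses the origin. The slope along it increases from $-1$ to positive values, so the step with $p_k=-\sigma_k$ exists.

The identity $|\det(z_k,w_k)|=|\det(z_{k+1},w_k)|$ gives
$$\|z_{k+1}\|^2=\|z_k\|^2\,\frac{X_k}{X_k+1-\sigma_k^2}\qquad(k\ge2).$$
We have $1/X_k\le\epsilon^{-2}\prod_{j<k}(1-\sigma_j)^2$, which is summable. Hence $\|z_k\|$ decreases to some $r>0$.

The function $\lambda\mapsto\|z_k+\lambda w_k\|^2$ is quadratic, so the trapezoidal rule is exact for its derivative. This gives
$$\|z_k\|-\|z_{k+1}\|=\lambda_k\frac{\|z_k\|+\sigma_k\|z_{k+1}\|}{\|z_k\|+\|z_{k+1}\|}\ge\frac{1+\sigma_k}2\lambda_k\ge\rho\lambda_k.$$
So these steps satisfy the strong Wolfe conditions.

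The family $\{(z_k,\|z_k\|,g_k)\}_{k\ge2}$ is admissible with $L=1/r$, because $\Gamma(j,l)=\frac12\|z_j\|\,\|g_j-g_l\|^2$. Apply Lemma 2.4 at $z_2$ with $w=w_1$ and $\max\{\rho,\|w_1\|\}<\mu<1$. This supplies a point $z_1$ from which a strong Wolfe steepest descent step, with $p_1=-\sigma_1$, reaches $z_2$. Lemma 2.3 and the comment following it supply $f$. ∎

## 5. Closing Remarks

Under Assumptions 1 and 2, the strong Wolfe requirement of [12] can be relaxed for DCD and DFR$^+$ to a nondecreasing overshoot tolerance exactly when (1.4) holds. For instance, $\tau_k=\log k\,\log\log k$ is allowed for large $k$, while $\tau_k=\log k\,(\log\log k)^2$ is not. Convexity of the objectives does not move this boundary. For DDY, the strong Wolfe conditions are already too weak, and (1.5) is the exact repair when $\sigma\le1/2$.

These results concern all steps that the stated conditions permit. We do not claim that a particular line search routine would select the steps in our examples. We also leave open whether Theorem 4.1 holds in two or three variables, or with convex objectives of class $C^\infty$.
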